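\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\proofbox}{\hspace{\fill}{$\Box$}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\proofbox\medskip}

\title{\bf Infeasible Linear Optimal Control\\ Without the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\noindent\sf
Burachik, Kaya and Moursi studied linear control systems whose boundary conditions cannot be met within given bounds on the control. Their main theorem expresses the gap between the two constraint sets through the adjoint equation. For ``sufficiently smooth'' systems controllable by one input on every subinterval, it also states that this input of the best approximation control is bang--bang, switching with the sign of the gap. We replace their proof by a short argument based on one orthogonal projection. The gap formula, the switching law wherever the gap is nonzero and, under their controllability assumption, the absence of singular arcs need only continuous coefficients. If the coefficients are also real analytic, the switching law holds almost everywhere. An example shows that this last conclusion is false for $C^\infty$ coefficients. We determine exactly which of these controllable systems satisfy it for all boundary conditions, and our argument applies to each of them. The critically feasible case follows, under the same assumptions, by taking a limit.
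}
\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Optimal control, Infeasible problem, Gap vector, Controllability, Bang--bang control.}
\end{verse}

\section{Introduction}

A linear control problem with bounded inputs places two demands on a control. It must lie in the affine set $\cA$ of controls that meet the boundary conditions, and in the box $\cB$ of controls that respect the bounds. When the actuators are too weak for the task, these sets are disjoint. A natural substitute for a feasible control is then a point of $\cB$ nearest to $\cA$ in the $L^2$ norm. The displacement from this point to $\cA$ is the gap vector, a notion familiar from the study of projection algorithms~\cite{BauBor1994}.

In~\cite[Theorem~3]{BKM}, Burachik, Kaya and Moursi make two assertions about this problem. The first is that the gap vector has the form $v=-B^T\lambda$, where $B$ is the input matrix and $\lambda$ solves the adjoint equation. The second concerns ``sufficiently smooth'' systems that are controllable by the $i$th input on every subinterval. It is a {\em switching law}: almost everywhere, the $i$th component of the nearest control is at its upper bound if $v_i\ge0$ and at its lower bound if $v_i<0$.

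Their proof recasts the distance problem as an optimal control problem with two control vectors and applies the maximum principle. It then differentiates $v_i$ repeatedly and invokes the rank test of Silverman and Meadows~\cite{SilMea1967}. Existence of a solution is treated in two separate lemmas. These use the closedness of $\cA$, which is deduced in~\cite{BCK} from a projector formula, itself obtained by the maximum principle and a shooting argument. The sequel~\cite{BCKM} quotes the theorem and applies it to the double integrator. We know of no other proof in the literature.

The proof given here rests on one observation: a perturbation of the control that is orthogonal to all the functions $B^T\lambda$ does not move the end points of the trajectory. Removing such a component from a gap shortens it, so the shortest gap has no such component. The bounds are then handled pointwise, and singular arcs are excluded straight from the definition of controllability. We need no maximum principle, no derivatives of the coefficients and no controllability test. Existence and uniqueness of the gap come out of the same argument, which uses only basic facts on Hilbert spaces and linear differential equations.

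The words ``sufficiently smooth'' are not defined in~\cite{BKM}, and their meaning matters. The argument there shows that $v_i$ vanishes on no interval, which we prove for continuous coefficients. The switching law needs the zeros of $v_i$ to form a null set. We prove the theorem as stated when ``sufficiently smooth'' means real analytic, which covers all the examples in~\cite{BKM}. We also give a rank condition that suffices under finite smoothness. If the words mean only $C^k$ or $C^\infty$, the second assertion is false, as we show by example. Finally, we prove that whenever the second assertion is true of a system, the relevant zero sets are null, so that our argument yields it.

The ingredients are classical. Discarding an orthogonal component is the standard way to find minimum-energy controls~\cite[Chapter~3]{Luenberger1969}. Orthogonality of a gap vector to a linear constraint is known in general Hilbert spaces~\cite[Proposition~3.1]{BauMou}, and the pointwise projector onto a box appears in~\cite[Theorem~2]{BCK}. The link between controllability and the adjoint equation goes back to~\cite{KalHoNar1963,LaSalle1960}. The difference between vanishing on no interval and vanishing only on a null set is familiar from the theory of proper and normal systems~\cite{HerLaS1969,LaSalle1960}. Our contribution is to show that these simple tools suffice for the theorem, and to settle its smoothness hypothesis.

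Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:best} contains the whole proof of the main result, Theorem~\ref{thm:main}. Section~\ref{sec:crit} derives its counterpart for the critically feasible problem. Section~\ref{sec:smooth} examines the smoothness assumption and presents the counterexample, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of~\cite{BKM}. Write $L^2:=L^2([0,1];\dR^m)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $|\cdot|$ be the Euclidean norm. The control system is
\begin{equation} \label{ODE}
\dot x(t)=A(t)\,x(t)+B(t)\,u(t)\quad\mbox{for a.e.\ } t\in[0,1]\,,
\end{equation}
where $A:[0,1]\to\dR^{n\times n}$ and $B:[0,1]\to\dR^{n\times m}$ are continuous. The columns of $B$ are $b_1,\ldots,b_m$. Given an affine map $\varphi:\dR^{2n}\to\dR^r$ and continuous functions $\underline a_i<\overline a_i$ on $[0,1]$, put
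\begin{align*}
\cA&:=\{u\in L^2 \mid \mbox{\eqref{ODE} has a solution } x\in W^{1,2}([0,1];\dR^n) \mbox{ with } \varphi(x(0),x(1))=0\}\,,\\
\cB&:=\{u\in L^2 \mid \underline a_i\le u_i\le\overline a_i \mbox{ a.e.},\ i=1,\ldots,m\}\,.
\end{align*}
The set $\cA$ is affine and, as in~\cite{BKM}, is taken to be nonempty throughout. The set $\cB$ is nonempty, bounded and convex. It is closed, since an $L^2$-convergent sequence has an a.e.\ convergent subsequence. Hence $\cB$ is weakly compact.

The {\em adjoint equation} is
\begin{equation} \label{adjoint}
\dot\lambda(t)=-A^T(t)\,\lambda(t)\,.
\end{equation}
It has exactly one solution on $[0,1]$ with a prescribed value at a prescribed time. In particular, a solution that vanishes once vanishes identically. If $x$ and $\lambda$ solve~\eqref{ODE} and~\eqref{adjoint} on $[t',t'']$, the product rule gives $\frac{d}{dt}(\lambda^Tx)=\lambda^TBu$ a.e., and so
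\begin{equation} \label{identity}
\lambda^T(t'')\,x(t'')-\lambda^T(t')\,x(t')=\int_{t'}^{t''}\lambda^T(t)\,B(t)\,u(t)\,dt\,.
\end{equation}

The system is {\em controllable} on $[t',t'']$, $t'<t''$, if every state $x(t')$ can be steered to $x(t'')=0$ by a continuous control. It is {\em controllable w.r.t.\ $u_i$} on $[t',t'']$ if this can be done with all components other than $u_i$ equal to zero.

\section{Best Approximation in the Infeasible Case}
\label{sec:best}

A {\em best approximation pair} is a minimizer $(u_\cA,u_\cB)$ of $\|u_\cA-u_\cB\|$ over $\cA\times\cB$. Its {\em gap vector} is $v:=u_\cA-u_\cB$. Written in the variables $(v,u_\cB)$, this minimization is Problem~(Pf) of~\cite{BKM}.

\subsection{A property of the affine set}

Define
\[
\cV:=\{B^T\lambda \mid \lambda \mbox{ solves \eqref{adjoint}}\}\,.
\]
This is a subspace of $L^2$ of dimension at most $n$. We always represent its elements by continuous functions. Let $P$ be the orthogonal projector onto $\cV$.

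\begin{lemma} \label{lem:key}
If $u\in\cA$ and $w\in\cV^\perp$, then $u+w\in\cA$.
\end{lemma}
\begin{proof}
Let $z$ solve $\dot z=Az+Bw$ with $z(0)=0$, and let $\lambda$ solve~\eqref{adjoint} with $\lambda(1)=z(1)$. By~\eqref{identity}, $|z(1)|^2=\langle B^T\lambda,w\rangle=0$. So if $x$ is a trajectory for $u$, then $x+z$ is a trajectory for $u+w$ with the same end points.
\end{proof}

\subsection{The gap vector and the switching law}

\begin{theorem}[Gap Vector and Switching Law] \label{thm:main}
Let $A(\cdot)$ and $B(\cdot)$ be continuous, and suppose that $\cA\ne\emptyset$ and $\cA\cap\cB=\emptyset$. Fix $i\in\{1,\ldots,m\}$.
\begin{enumerate}
\item[(a)] Best approximation pairs exist, and they all have the same gap vector $v\neq0$. There is a solution $\lambda$ of~\eqref{adjoint} such that $v(t)=-B^T(t)\lambda(t)$ for all $t\in[0,1]$.
\item[(b)] Every best approximation pair satisfies
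\begin{equation} \label{law}
u_{\cB,i}(t)=\left\{\begin{array}{ll}
\overline a_i(t)\,, & \mbox{if\ \ } v_i(t)\ge0\,,\\[1mm]
\underline a_i(t)\,, & \mbox{if\ \ } v_i(t)<0\,,
\end{array}\right.
\end{equation}
for a.e.\ $t$ outside the set $Z_i:=\{t\in[0,1]\mid v_i(t)=0\}$.
\item[(c)] The set $Z_i$ contains no interval $[t',t'']$ on which the system is controllable w.r.t.\ $u_i$. So if this controllability holds on every subinterval, $u_{\cB,i}$ has no singular arc.
\item[(d)] If $A(\cdot)$ and $b_i(\cdot)$ are real analytic on $[0,1]$ and the system is controllable w.r.t.\ $u_i$ on $[0,1]$, then $Z_i$ is finite. Hence \eqref{law} holds for a.e.\ $t\in[0,1]$, and $u_{\cB,i}$ is bang--bang with finitely many switchings.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\cC:=\cA-\cB$, a nonempty convex set. Lemma~\ref{lem:key} gives $\cC+\cV^\perp=\cC$, that is, $\cC=P^{-1}(P\cA-P\cB)$. Since $\cV$ is finite dimensional, the affine set $P\cA$ is closed, and the image $P\cB$ of the weakly compact set $\cB$ is compact. So $\cC$ is closed, and it has a unique element $v$ of least norm. The best approximation pairs are exactly the pairs in $\cA\times\cB$ with difference $v$, and $v\ne0$ because $\cA\cap\cB=\emptyset$. Now $Pv\in v+\cV^\perp\subset\cC$ and $\|Pv\|\le\|v\|$. Therefore $v=Pv\in\cV$, which means that $v=-B^T\lambda$ for a solution $\lambda$ of~\eqref{adjoint}.

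(b) The control $u_\cB$ minimizes $\sum_j\int_0^1(u_{\cA,j}-u_j)^2\,dt$ over $u\in\cB$. At each $t$, the $j$th integrand is minimized only by the point of $[\underline a_j(t),\overline a_j(t)]$ nearest to $u_{\cA,j}(t)$, and these points define an element of $\cB$. Hence
\[
u_{\cB,i}=\min\{\overline a_i,\max\{\underline a_i,u_{\cA,i}\}\}\quad\mbox{a.e.}
\]
The right-hand side can be less than $u_{\cA,i}$ only when it equals $\overline a_i$, and greater than $u_{\cA,i}$ only when it equals $\underline a_i$. This is~\eqref{law} outside $Z_i$.

(c) Suppose that $v_i=-b_i^T\lambda$ vanishes on such an interval. Steer the state $x(t'):=\lambda(t')$ to $x(t'')=0$ using $u_i$ alone. By~\eqref{identity},
\[
|\lambda(t')|^2=\int_{t'}^{t''}v_i(t)\,u_i(t)\,dt=0\,.
\]
Thus $\lambda\equiv0$, which contradicts $v\ne0$.

(d) Solutions of a linear differential equation with analytic coefficients are analytic, so $v_i=-b_i^T\lambda$ is analytic on the compact interval $[0,1]$. By~(c) it is not identically zero. It therefore has finitely many zeros, and (b) gives the rest.
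\end{proof}

\begin{remark}[Transversality] \rm
Although the statement in~\cite{BKM} includes no boundary conditions on $\lambda$, the usual ones hold if the system is controllable on $[0,1]$. Let $(\xi_0,\xi_1)$ lie in the kernel of the linear part of $\varphi$, and let $w$ steer $\xi_0$ to $\xi_1$. Then $u_\cA+sw\in\cA$ for all real $s$, so $\langle v,w\rangle=0$ by minimality. By~\eqref{identity}, $\lambda^T(1)\,\xi_1=\lambda^T(0)\,\xi_0$.
\proofbox
\end{remark}

\section{Critical Feasibility}
\label{sec:crit}

Let $\cB_a$ be the box given by $|u_i|\le a$ for all $i$, and define the {\em critical bound}
\[
a_c:=\inf\{a>0\mid \cA\cap\cB_a\ne\emptyset\}\,.
\]
By Lemma~\ref{lem:key}, $\cA=P^{-1}(P\cA)$. So $\cA$ is closed and contains the continuous functions in $P\cA$, whence $a_c<\infty$. The sets $\cA\cap\cB_a$, $a>a_c$, are nested, nonempty and weakly compact. Their intersection $\cA\cap\cB_{a_c}$ is therefore nonempty. Its elements are the {\em critically feasible controls}. If $a_c=0$, the only one is $u=0$.

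These controls are described in~\cite[Theorem~4]{BKM} by a second application of the maximum principle. They are also the subject of the classical minimum-effort problem~\cite{Neustadt1962}. Here we obtain their switching function as a limit of normalized gap vectors.

\begin{theorem}[Switching Law at the Critical Bound] \label{thm:crit}
Let $A(\cdot)$ and $B(\cdot)$ be continuous, $\cA\ne\emptyset$ and $a_c>0$. There is a solution $\lambda$ of~\eqref{adjoint}, with $p:=-B^T\lambda\ne0$, such that every critically feasible control $u$ satisfies, for each $i$,
\begin{equation} \label{critlaw}
u_i(t)=a_c\sgn p_i(t)\quad\mbox{for a.e.\ $t$ with } p_i(t)\ne0\,.
\end{equation}
The function $p_i$ does not vanish identically on any interval on which the system is controllable w.r.t.\ $u_i$. Under the assumptions in Theorem~\ref{thm:main}(d) it has finitely many zeros, so that $u_i$ is bang--bang.
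\end{theorem}
\begin{proof}
Write $\|w\|_1:=\sum_i\int_0^1|w_i|\,dt$. For $0<a<a_c$, let $(u^a_\cA,u^a_\cB)$ be a best approximation pair for $\cA$ and $\cB_a$, with gap vector $v^a$. Since $u^a_\cA$ is the point of the affine set $\cA$ nearest to $u_\cB^a$, the vector $v^a$ is orthogonal to $u-u_\cA^a$ for every $u\in\cA$. With Theorem~\ref{thm:main}(b), this gives
\[
\langle v^a,u\rangle=\langle v^a,v^a+u^a_\cB\rangle=\|v^a\|^2+a\,\|v^a\|_1\ge a\,\|v^a\|_1\,.
\]
As $\cV$ is finite dimensional, $v^a/\|v^a\|_1$ converges along some sequence $a\uparrow a_c$ to some $p\in\cV$. Then $\|p\|_1=1$ and $\langle p,u\rangle\ge a_c$ for all $u\in\cA$, that is,
\[
\sum_{i=1}^m\int_0^1\big(a_c\,|p_i|-p_i\,u_i\big)\,dt\le0\,.
\]
If $u$ also lies in $\cB_{a_c}$, every integrand is nonnegative and so vanishes a.e. This is~\eqref{critlaw}. The proofs of Theorem~\ref{thm:main}(c)--(d) apply to the zeros of any nonzero element of $\cV$, and give the remaining assertions.
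\end{proof}

\section{The Smoothness Assumption}
\label{sec:smooth}

Nothing in this section is used above. Its purpose is to show that the distinction between parts (c) and (d) of Theorem~\ref{thm:main} belongs to the problem and is not a limitation of the proof.

\subsection{A necessary and sufficient condition}

Adapting the terminology of~\cite{HerLaS1969}, call the system {\em normal w.r.t.\ $u_i$} if $b_i^T\lambda\ne0$ a.e.\ on $[0,1]$ for every nonzero solution $\lambda$ of~\eqref{adjoint}.

\begin{theorem}[Exact Range of the Switching Law] \label{thm:sharp}
Fix continuous $A(\cdot)$ and $B(\cdot)$ and the box $\cB$, and let the system be controllable w.r.t.\ $u_i$ on $[0,1]$. The following are equivalent.
\begin{enumerate}
\item[(i)] The system is normal w.r.t.\ $u_i$.
\item[(ii)] For every affine $\varphi$ with $\cA\ne\emptyset$ and $\cA\cap\cB=\emptyset$, every best approximation pair satisfies~\eqref{law} for a.e.\ $t\in[0,1]$.
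\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main}(a)--(b) shows that (i) implies (ii). Conversely, let $\lambda$ be a nonzero solution of~\eqref{adjoint} and put $p:=-B^T\lambda$. The proof of Theorem~\ref{thm:main}(c) shows that $p\ne0$. Define $\hat u\in\cB$ by letting $\hat u_j$ equal $\overline a_j$ where $p_j>0$, $\underline a_j$ where $p_j<0$, and $(\underline a_j+\overline a_j)/2$ where $p_j=0$. Let $\hat x$ be the trajectory for $\hat u+p$ with $\hat x(0)=0$, and impose the boundary conditions
\begin{equation} \label{BC}
x(0)=0\,,\qquad x(1)=\hat x(1)\,.
\end{equation}
Then $\hat u+p\in\cA$. The functional $\langle p,\cdot\rangle$ is constant on $\cA$ by~\eqref{identity}, and $\hat u$ maximizes it over $\cB$. So for all $(u_\cA,u_\cB)\in\cA\times\cB$,
\[
\|p\|\,\|u_\cA-u_\cB\|\ge\langle p,u_\cA-u_\cB\rangle\ge\langle p,\hat u+p\rangle-\langle p,\hat u\rangle=\|p\|^2>0\,.
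\]
Thus $\cA\cap\cB=\emptyset$, and $(\hat u+p,\hat u)$ is a best approximation pair with gap vector $p$. It violates~\eqref{law} at every zero of $p_i$. By (ii), these zeros form a null set.
\end{proof}

Consequently, if a condition on $A(\cdot)$ and $B(\cdot)$ makes \cite[Theorem~3]{BKM} true when substituted for ``sufficiently smooth,'' then every system covered by its second assertion is normal w.r.t.\ $u_i$. For all such systems, parts (a) and (b) of Theorem~\ref{thm:main} already give the full conclusion.

\begin{remark}[Finite Smoothness] \label{rem:rank} \rm
Let $A(\cdot)$ and $b_i(\cdot)$ be of class $C^{n-1}$. Form the matrix $Q:=[\,q_0\ |\ \cdots\ |\ q_{n-1}\,]$ of~\cite{BKM,SilMea1967}, where $q_0:=b_i$ and $q_k:=\dot q_{k-1}-Aq_{k-1}$. If $\rank Q(t)=n$ for a.e.\ $t$, then the system is normal w.r.t.\ $u_i$, and so \eqref{law} holds a.e. Indeed, for a nonzero solution $\lambda$ of~\eqref{adjoint} and $k\le n-1$, the $k$th derivative of $\lambda^Tb_i$ is $\lambda^Tq_k$. At a non-isolated zero $t$ of $\lambda^Tb_i$ all of these vanish, by Taylor's theorem. Since $\lambda(t)\neq0$, this forces $\rank Q(t)<n$. So the non-isolated zeros form a null set, and the isolated zeros are countable.
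\proofbox
\end{remark}

\subsection{An infinitely differentiable counterexample}

Let $K\subset[0,1]$ be the Smith--Volterra--Cantor set. It is closed and nowhere dense, contains $0$ and $1$, and has measure $1/2$. Let $(s_k,t_k)$, $k\ge1$, be the components of $[0,1]\setminus K$. Put
\[
\beta_k(t):=c_k\exp\Big(-\frac{1}{(t-s_k)(t_k-t)}\Big)\quad\mbox{for } t\in(s_k,t_k)\,,
\]
and $\beta_k:=0$ elsewhere. Choose $c_k>0$ so small that the derivatives of $\beta_k$ of orders $0,\ldots,k$ are bounded in absolute value by $2^{-k}$. Then $\beta:=\sum_k\beta_k$ is $C^\infty$ and nonnegative, vanishes exactly on $K$, and is constant on no interval. Consider the system
\[
\dot x_1(t)=\beta(t)\,u(t)\,,\qquad \dot x_2(t)=u(t)\,,\qquad -1\le u(t)\le1\,,
\]
for which $A=0$ and $B=b=(\beta,1)^T$.

This system is controllable on every $[t',t'']\subset[0,1]$ with $t'<t''$. Indeed, $\beta$ and $1$ are linearly independent there, so $W:=\int_{t'}^{t''}b\,b^T\,dt$ is invertible. The continuous control $u=-b^TW^{-1}x(t')$ then gives $x(t'')=0$.

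Apply the construction in the proof of Theorem~\ref{thm:sharp} with $\lambda=(-1,0)^T$. Then $p=\beta$, while $\hat u=0$ on $K$ and $\hat u=1$ off $K$. With the boundary conditions~\eqref{BC}, the problem is infeasible and its gap vector is $v=\beta\ge0$. The best approximation control $\hat u$ lies strictly between the bounds on a set of measure $1/2$, so it is not bang--bang.

In fact, {\em no} best approximation pair satisfies~\eqref{law} a.e. Such a pair would have $u_\cB=1$ and $u_\cA=1+\beta$, whereas every $u\in\cA$ satisfies
\[
\int_0^1u\,dt=\hat x_2(1)=\frac12+\int_0^1\beta\,dt\,.
\]
Hence the second assertion of \cite[Theorem~3]{BKM}, repeated in \cite[Theorem~1]{BCKM}, fails if ``sufficiently smooth'' is read as $C^\infty$. The step affected in the original proof is the inference that a control which is not bang--bang must be singular on some interval.

\section{Conclusion}
\label{sec:conc}

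For a linear system with continuous coefficients, the affine constraint set is invariant under translations orthogonal to the finite-dimensional space $\cV$. This fact yields the existence, uniqueness and form of the gap vector. Pointwise projection onto the box gives the switching law away from the zeros of the gap, and componentwise controllability on every subinterval prevents these zeros from filling an interval. Among such controllable systems, the law holds almost everywhere, for all boundary conditions that make the problem infeasible, exactly for the normal ones. These include all the analytic ones, but not all the $C^\infty$ ones.

\end{document}
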